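\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumitem,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newenvironment{myproof}{\par\noindent{\it Proof:~}}{\hfill$\blacksquare$\par}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for ADMM in\\ Rank-based Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-based losses weight individual losses according to their sorted order. Xiao, Ge, Jiang and Yan minimize such a loss, plus a weakly convex regularizer, by a proximal alternating direction method of multipliers (ADMM). Their main theorem says that a smoothed version of the method reaches KKT residuals of order $\epsilon$ in $O(1/\epsilon^4)$ iterations. In this paper, we derive the theorem from a single comparison, between the new iterate and the old iterate shifted by twice the constraint violation. The usual central step, a bound on dual differences by primal differences, is not needed. The proof covers a larger range of parameters, does not assume bounded multipliers, and gives $O(1/\epsilon^3)$ iterations from a feasible starting point.
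\end{abstract}

\section{Introduction}

Spectral risks, ranked-range losses and human-aligned risks all assign a weight to each training loss according to its rank. For a linear classifier with data $X\in\R^{n\times d}$, labels $y\in\{\pm1\}^n$ and an increasing individual loss $l$, they lead to the problem
\begin{equation}\label{eq:P}
\min_{w\in\R^d}\quad \sum_{i=1}^n\sigma_i\, l\big((Dw)_{[i]}\big)+g(w).
\end{equation}
Here $D=-\diag(y)X$, the weights $\sigma_i$ are nonnegative, $z_{[1]}\le\dots\le z_{[n]}$ are the sorted entries of a vector $z$, and $g$ is a regularizer. Xiao, Ge, Jiang and Yan \cite{xiao} solve \eqref{eq:P} by a proximal ADMM and give two guarantees. Their Theorem~1 assumes that the dual steps are square summable. Their main result, Theorem~2, avoids that assumption by smoothing $g$, and it is the subject of this paper.

\textbf{Related work.}
Each dual step of ADMM increases the augmented Lagrangian. The standard remedy is to subtract two consecutive optimality conditions, use a Lipschitz gradient to bound the dual step by two primal steps, and offset this bound against a separate primal descent estimate. This is the route of Li and Pong \cite{lipong}, of Gon\c{c}alves, Melo and Monteiro \cite{gmm}, and of \cite[Lemmas 1 and 5]{xiao}. Among earlier results, the setting of \cite{gmm} is closest to ours. Themelis and Patrinos \cite{tp} obtain tight parameter ranges for ADMM without a proximal term by means of a co-coercivity inequality. Moreau smoothing gives $O(1/\epsilon^4)$ iterations for a Riemannian ADMM \cite{radmm}. With varying parameters, it gives $O(1/\epsilon^3)$ for a gradient method \cite{bw} and for a linearized ADMM \cite{yuan}, so the exponent $3$ is not new for smoothing methods. Lin et al.\ \cite{lin} avoid smoothing under an additional subtransversality condition.

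\textbf{Our Contributions.}
We treat the $w$-step and the dual step together. The new iterate minimizes a proximal Lagrangian at the \emph{new} multiplier, and evaluating that function at one other point yields the whole descent estimate. Comparing a minimizer with a shifted point is the device behind the textbook proof of co-coercivity \cite[Theorem 2.1.5]{nesterov}; our contribution is to apply it directly to the proximal ADMM step. We also borrow two small devices from \cite[equation (20) and Lemma 3.8]{gmm}: a fictitious initial step, and a telescoping lower bound on the augmented Lagrangian. The outcome is as follows.
\begin{itemize}[nolistsep,leftmargin=17pt]
\item[1)] The proof uses no bound on dual steps by primal steps, no Lipschitz estimate for a gradient or a proximal map, and no strong convexity estimate. Beyond elementary calculus and convexity, it quotes only the gradient formula for the Moreau envelope.
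\item[2)] It covers all parameters allowed in \cite[Theorem 2]{xiao}. The argument printed there omits a factor, and covers a smaller range once the factor is restored (Section~\ref{sec:smooth}).
\item[3)] Boundedness of the multipliers is not assumed, and a feasible start improves the complexity to $O(1/\epsilon^3)$.
\end{itemize}

\section{Preliminaries}

This section fixes notation and collects the facts we need about smoothing.

\subsection{Rank-Based Loss}
Write $\Omega(z)=\sum_{i=1}^n\sigma_i l(z_{[i]})$, and let $\partial\Omega$ be its Clarke generalized gradient. The proofs use only that $\Omega$ is nonnegative and finite at the iterates. In particular, $\sigma_i$ may depend on $z_{[i]}$, as it does for the human-aligned risk.

\subsection{Weakly Convex Function and Moreau Envelope}
Let $g:\R^d\to\R\cup\{\infty\}$ be proper, lower semicontinuous and $c$-weakly convex, meaning that $c>0$ and $g+\frac c2\|\cdot\|^2$ is convex. Its subdifferential $\partial g(w)=\partial(g+\frac c2\|\cdot\|^2)(w)-cw$ agrees with Clarke's wherever $g$ is locally Lipschitz. For $0<\gamma<1/c$, the Moreau envelope is
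\[
M_{g,\gamma}(w)=\min_x\Big\{g(x)+\frac1{2\gamma}\|x-w\|^2\Big\},
\]
and we denote the unique minimizer by $\tilde w=\prox_{g,\gamma}(w)$. By \cite[Lemmas 3.1 and 3.2]{bw}, the envelope is continuously differentiable, with
\begin{equation}\label{eq:grad}
\nabla M_{g,\gamma}(w)=\gamma^{-1}(w-\tilde w)\in\partial g(\tilde w).
\end{equation}
The next two properties are well known. Appendix~\ref{app:moreau} derives them from the definition.

\begin{lemma}\label{lem:moreau}
Let $h=M_{g,\gamma}$ and $2c\le\gamma^{-1}\le r$. Then $h+\frac r2\|\cdot\|^2$ is convex, and
\begin{equation}\label{eq:upper}
h(w+v)\le h(w)+\ip{\nabla h(w)}{v}+\frac1{2\gamma}\|v\|^2\qquad\text{for all }w,v\in\R^d.
\end{equation}
\end{lemma}

\section{Optimization Algorithm}\label{sec:admm}

We number the assumptions as in \cite{xiao}. The first concerns the objective.

\begin{assumption}\label{as:basic}
The loss $l$ is convex, increasing and nonnegative. The regularizer $g$ is proper, lower semicontinuous, $c$-weakly convex and nonnegative.
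\end{assumption}

\subsection{The ADMM Framework}
Problem \eqref{eq:P} amounts to minimizing $\Omega(z)+g(w)$ subject to $z=Dw$. The KKT residuals of a triple $(z,w,\lambda)$ are
\[
\dist\big(-\lambda,\partial\Omega(z)\big),\qquad \dist\big(D^\top\lambda,\partial g(w)\big),\qquad \|z-Dw\|,
\]
and the triple is an $\epsilon$-KKT point if all three are at most $\epsilon$. Let $h$ stand for $g$ in the unsmoothed method and for $M_{g,\gamma}$ in the smoothed one, and put
\[
L_\rho(w,z;\lambda)=\Omega(z)+h(w)+\ip{\lambda}{z-Dw}+\frac\rho2\|z-Dw\|^2.
\]

\begin{algorithm}[h]
\caption{Proximal ADMM of \cite{xiao}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $z^0,w^0,\lambda^0$ and $\rho,r>0$.
\FOR{$k=0,1,\dots$}
\STATE Compute $z^{k+1}$ from the subproblem $\min_z L_\rho(w^k,z;\lambda^k)$.
\STATE $w^{k+1}\in\arg\min_w L_\rho(w,z^{k+1};\lambda^k)+\frac r2\|w-w^k\|^2$.
\STATE $\lambda^{k+1}=\lambda^k+\rho(z^{k+1}-Dw^{k+1})$.
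\ENDFOR
\end{algorithmic}
\end{algorithm}

For the iterates of Algorithm~\ref{alg} we abbreviate
\[
L_k=L_\rho(w^k,z^k;\lambda^k),\qquad e^k=z^k-Dw^k,\qquad s^{k+1}=w^{k+1}-w^k\qquad(k\ge0).
\]

\subsection{Convergence Analysis of Algorithm~\ref{alg}}

The next assumption is used only for the unsmoothed method. In \cite{xiao} it also includes boundedness of $\{\lambda^k\}$.

\begin{assumption}\label{as:dual}
$\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty$.
\end{assumption}

In \cite{xiao} the $z$-step is computed by the pool adjacent violators algorithm. Only the following properties matter here.

\begin{assumption}\label{as:sub}
The $w$-step is exact, and for every $k\ge0$,
\[
0\in\partial\Omega(z^{k+1})+\lambda^k+\rho(z^{k+1}-Dw^k),\qquad L_\rho(w^k,z^{k+1};\lambda^k)\le L_k.
\]
\end{assumption}

Two observations apply to both choices of $h$. First, inserting the dual update into the optimality conditions of the two subproblems gives
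\begin{equation}\label{eq:foc}
-\lambda^k-\rho Ds^k\in\partial\Omega(z^k),\qquad D^\top\lambda^k-rs^k\in\partial h(w^k)\qquad(k\ge1).
\end{equation}
It therefore suffices to make $s^k$ and $e^k$ small. Second, since $\Omega,h\ge0$, for $k\ge1$ we have
$2\rho L_k\ge2\ip{\lambda^k}{\lambda^k-\lambda^{k-1}}\ge\|\lambda^k\|^2-\|\lambda^{k-1}\|^2$.
The partial sums of $\sum_k L_k$ are thus bounded below, and so
\begin{equation}\label{eq:limsup}
\limsup_{k\to\infty}L_k\ge0.
\end{equation}

For completeness we include the unsmoothed result. Apart from \eqref{eq:limsup}, its proof is essentially the one in \cite{xiao}. It is not used later.

\begin{theorem}\label{thm:plain}
Let $h=g$, fix $\rho,r>0$, and suppose that Assumptions~\ref{as:basic}, \ref{as:dual} and~\ref{as:sub} hold. Then $(z^k,w^k,\lambda^k)$ is an $\epsilon$-KKT point for some $k=O(1/\epsilon^2)$.
\end{theorem}

\section{ADMM for a Smoothed Version of Problem \eqref{eq:P}}\label{sec:smooth}

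In this section $h=M_{g,\gamma}$, and $\sigma$ is the smallest positive eigenvalue of $DD^\top$. Two conditions from \cite{xiao} take the place of Assumption~\ref{as:dual}.

\begin{assumption}\label{as:range}
Every $z^k$ lies in the range of $D$.
\end{assumption}

\begin{assumption}\label{as:M}
There is a constant $M$, not depending on $\gamma$, with $\|\nabla M_{g,\gamma}(w)\|\le M$ for all $w$.
\end{assumption}

Define $s^0=r^{-1}\big(D^\top\lambda^0-\nabla h(w^0)\big)$. The second relation in \eqref{eq:foc} then holds from the start:
\begin{equation}\label{eq:w}
\nabla h(w^k)-D^\top\lambda^k=-rs^k\qquad(k\ge0).
\end{equation}

The following lemma is the core of the proof. By \eqref{eq:w}, $w^{k+1}$ minimizes the convex function $h(w)-\ip{\lambda^{k+1}}{Dw}+\frac r2\|w-w^k\|^2$. Comparing it with $w^k$ leaves the usual dual ascent term $\rho\|e^{k+1}\|^2$. We compare it instead with $w^k+v$, where $Dv=2e^{k+1}$. The shift contributes $-2\rho\|e^{k+1}\|^2$, which reverses the sign of that term.

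\begin{lemma}\label{lem:key}
Suppose that Assumptions~\ref{as:basic}, \ref{as:sub} and~\ref{as:range} hold, that $2c\le\gamma^{-1}\le r$, and that
$\theta:=\sqrt{(4r+2\gamma^{-1})/(\sigma\rho)}<1$.
Then for every $k\ge0$,
\begin{equation}\label{eq:key}
L_{k+1}+\frac r2\|s^{k+1}\|^2+(1-\theta)\rho\|e^{k+1}\|^2\le L_k+\frac{\theta r}2\|s^k\|^2.
\end{equation}
\end{lemma}

Summing \eqref{eq:key} gives the main result.

\begin{theorem}\label{thm:main}
Fix a starting point and constants $C_2\ge1$, $C_1>(4C_2+2)/\sigma$ and $\tau>0$. For $0<\epsilon\le\frac1{2c}$, run Algorithm~\ref{alg} with $h=M_{g,\gamma}$ and
\[
\gamma=\epsilon,\qquad\rho=C_1/\epsilon,\qquad r=C_2/\epsilon.
\]
Under Assumptions~\ref{as:basic}, \ref{as:sub}, \ref{as:range} and~\ref{as:M}, there is an index
\[
k=O\big(\epsilon^{-3}+\|z^0-Dw^0\|^2\epsilon^{-4}\big)=O(\epsilon^{-4})
\]
such that, with $\tilde w^k=\prox_{g,\gamma}(w^k)$,
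\[
\dist\big(-\lambda^k,\partial\Omega(z^k)\big)\le\tau\epsilon,\quad
\dist\big(D^\top\lambda^k,\partial g(\tilde w^k)\big)\le\tau\epsilon,\quad
\|z^k-D\tilde w^k\|\le(\tau+M\|D\|)\epsilon.
\]
The implied constants do not depend on $\epsilon$.
\end{theorem}

\textbf{Parameters.}
Theorem~2 of \cite{xiao} assumes bounded multipliers, $\epsilon\le\frac1{3c}$, $C_2>1$, and the first inequality in
\[
\sigma C_1>\frac{8C_2^2+\frac1{3c}+4}{2C_2-1}>\frac{8C_2^2-2}{2C_2-1}=4C_2+2.
\]
Its hypotheses therefore imply ours. We note that the proof of \cite[Lemma 5]{xiao} bounds the squared norm of a sum of three vectors by the sum of their squared norms. With the missing factor $3$, that argument needs $\sigma C_1(2C_2-1)>24C_2^2+12$. The result of \cite{gmm} does not cover the stated range either, since its condition (6) forces $\sigma C_1>12C_2$ when $D$ has a nontrivial kernel.

\textbf{Accuracy.}
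The statement in \cite{xiao} displays residuals at most $\epsilon$, while its proof concludes with residuals $O(\epsilon)$, including the same term $M\|D\|\epsilon$ as above. Section~\ref{sec:example} shows that this term cannot be removed when $\gamma=\epsilon$, so the statement has to be read with $O(\epsilon)$. Theorem~\ref{thm:main} also provides $\epsilon$-KKT points in the literal sense. If $M\|D\|<1$, take $\tau=1-M\|D\|$. In general, take $\tau=1$ and apply the theorem with $\epsilon/(1+M\|D\|)$ in place of $\epsilon$. The order of the complexity is unchanged.

\section{A One-Dimensional Example}\label{sec:example}

Let $n=d=1$, $D=2$, $\Omega(z)=\max\{0,1+z\}$ and $g(w)=|w|$, so that we may take $c=M=1$. Let $\gamma=\epsilon\le\frac13$ and $(z^0,w^0,\lambda^0)=(-1,-\frac12,-\frac12)$. Then
\[
z^0=Dw^0,\qquad-\lambda^0\in[0,1]=\partial\Omega(z^0),\qquad D^\top\lambda^0=-1=\nabla M_{g,\gamma}(w^0).
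\]
Both subproblems are strictly convex, so the iterates are constant for all $\rho,r>0$, and Assumptions~\ref{as:basic}--\ref{as:M} hold. However, $\tilde w^k=-\frac12+\epsilon$, and hence $|z^k-D\tilde w^k|=2\epsilon=M\|D\|\epsilon$ for every $k$.

\section{Conclusion}

The complexity of the smoothed ADMM for rank-based losses follows from one comparison at a shifted point and one summation. The main limitation is shared with \cite{xiao}: the shift exists because of Assumption~\ref{as:range}, which is automatic when $X$ has full row rank and is otherwise a restriction on the iterates.

\section*{Appendix}
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:moreau}}\label{app:moreau}
\begin{myproof}
The value $h(w)+\frac r2\|w\|^2$ is the minimum over $x$ of
\[
\Big[g(x)+\frac c2\|x\|^2\Big]+\Big[\frac1{2\gamma}\|x-w\|^2+\frac r2\|w\|^2-\frac c2\|x\|^2\Big].
\]
Since $\|x\|^2\le2\|x-w\|^2+2\|w\|^2$, the second bracket is a nonnegative quadratic form. The sum is therefore convex in $(x,w)$, and minimizing over $x$ preserves convexity. For \eqref{eq:upper}, expand the square in $h(w+v)\le g(\tilde w)+\frac1{2\gamma}\|w+v-\tilde w\|^2$ and use \eqref{eq:grad}.
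\end{myproof}

\subsection{Proof of Theorem~\ref{thm:plain}}
\begin{myproof}
For $k\ge1$, the $z$-step does not increase $L_\rho$, the $w$-step decreases it by at least $\frac r2\|s^{k+1}\|^2$ (compare with $w=w^k$), and the dual step increases it by $\rho\|e^{k+1}\|^2$. Assumption~\ref{as:dual} says that $\sum_k\|e^k\|^2<\infty$. Summing and using \eqref{eq:limsup} then gives $\sum_k\|s^k\|^2<\infty$. Hence some $1\le k\le K$ has $\|s^k\|^2+\|e^k\|^2=O(1/K)$. By \eqref{eq:foc}, its three residuals are $O(1/\sqrt K)$.
\end{myproof}

\subsection{Proof of Lemma~\ref{lem:key}}
\begin{myproof}
Write $e=e^{k+1}$, so that $\lambda^{k+1}=\lambda^k+\rho e$. By Assumption~\ref{as:range} the equation $Dv=2e$ is solvable, and its least-norm solution $v$ satisfies $\|v\|^2\le4\|e\|^2/\sigma$. The function
\[
\psi(w)=\Omega(z^{k+1})+h(w)+\ip{\lambda^{k+1}}{z^{k+1}-Dw}+\frac r2\|w-w^k\|^2
\]
is convex by Lemma~\ref{lem:moreau}, and $\nabla\psi(w^{k+1})=0$ by \eqref{eq:w}. Hence
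\begin{equation}\label{eq:a}
L_{k+1}+\frac r2\|s^{k+1}\|^2-\frac\rho2\|e\|^2=\psi(w^{k+1})\le\psi(w^k+v).
\end{equation}
By \eqref{eq:upper} and \eqref{eq:w}, then Young's inequality and $\theta<1$, and finally the definition of $\theta$,
\begin{equation}\label{eq:b}
\begin{aligned}
\psi(w^k+v)-\psi(w^k)
&\le-\rho\ip{e}{Dv}-r\ip{s^k}{v}+\frac{r+\gamma^{-1}}2\|v\|^2\\
&\le-2\rho\|e\|^2+\frac{\theta r}2\|s^k\|^2+\frac{2r+\gamma^{-1}}{2\theta}\|v\|^2\\
&\le-(2-\theta)\rho\|e\|^2+\frac{\theta r}2\|s^k\|^2.
\end{aligned}
\end{equation}
By $\ip{e}{z^{k+1}-Dw^k}\le\frac12\|z^{k+1}-Dw^k\|^2+\frac12\|e\|^2$ and Assumption~\ref{as:sub},
\begin{equation}\label{eq:c}
\psi(w^k)\le L_\rho(w^k,z^{k+1};\lambda^k)+\frac\rho2\|e\|^2\le L_k+\frac\rho2\|e\|^2.
\end{equation}
Adding \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} gives \eqref{eq:key}.
\end{myproof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{myproof}
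Lemma~\ref{lem:key} applies with $\theta^2=(4C_2+2)/(\sigma C_1)$, which does not depend on $\epsilon$. Sum \eqref{eq:key} over $0\le k<K$, and let $K\to\infty$ along a subsequence realizing \eqref{eq:limsup}. This gives
\[
(1-\theta)\sum_{k\ge1}\Big(\frac r2\|s^k\|^2+\rho\|e^k\|^2\Big)\le L_0+\frac r2\|s^0\|^2=O\big(1+\|e^0\|^2/\epsilon\big).
\]
For the last estimate, Assumption~\ref{as:M} yields $h(w^0)\le g(x)+M\|w^0-x\|$ for any fixed $x$ with $g(x)<\infty$, and also $r\|s^0\|^2\le(\|D^\top\lambda^0\|+M)^2/(2c)$.

Since $r=C_2/\epsilon$ and $\rho=C_1/\epsilon$, we obtain $\sum_{k\ge1}(\|s^k\|^2+\|e^k\|^2)=O(\epsilon+\|e^0\|^2)$. Thus, for any fixed $\delta>0$, some positive index $k=O(\epsilon^{-3}+\|e^0\|^2\epsilon^{-4})$ satisfies $\|s^k\|,\|e^k\|\le\delta\epsilon^2$. By \eqref{eq:foc} and \eqref{eq:grad},
\begin{align*}
\dist\big(-\lambda^k,\partial\Omega(z^k)\big)&\le\rho\|D\|\|s^k\|\le\delta C_1\|D\|\epsilon,\\
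\dist\big(D^\top\lambda^k,\partial g(\tilde w^k)\big)&\le r\|s^k\|\le\delta C_2\epsilon,\\
\|z^k-D\tilde w^k\|&=\|e^k+\gamma D\nabla h(w^k)\|\le(\delta\epsilon+M\|D\|)\epsilon.
\end{align*}
Taking $\delta=\tau/\max\{C_1\|D\|,\,C_2,\,\frac1{2c}\}$ finishes the proof.
\end{myproof}

\end{document}
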